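# The Entropy of Random $K$-SAT Is Concave and, for Every $K\ge 3$, Reaches the Threshold with Infinite Slope

Claude

*Autonomous unpublished manuscript*

## Abstract

Monasson and Zecchina computed the entropy $S(\alpha)$ of random $K$-SAT with $\alpha N$ clauses within replica symmetric theory. They expected it to be concave, and proposed that their result is exact up to the satisfiability threshold $\alpha_c$. We prove that $S$ exists and is concave on $[0,\alpha_c)$ for every $K\ge2$. For every $K\ge3$ and all small $\delta>0$ we prove the lower bound

$$S(\alpha_c-\delta)\ \ge\ S(\alpha_c-)+c_K\,\delta\,\frac{\ln(1/\delta)}{\ln\ln(1/\delta)},\qquad c_K>0 ,$$

so the entropy curve ends with a vertical tangent. We deduce that, for every $K\ge3$, each solution of the replica symmetric equation with finite fields strictly overestimates the entropy on an interval just below $\alpha_c$. Previous proofs of such a failure required $K$ to be large.

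# I. INTRODUCTION

One of the main conclusions of Monasson and Zecchina [1] is that a random $K$-SAT formula keeps exponentially many solutions until it becomes unsatisfiable. They obtained the growth rate from a replica symmetric (RS) saddle point, expanded in powers of the number $\alpha$ of clauses per variable. For $K=3$ the resulting curve passes smoothly through the threshold. Its agreement with exhaustive enumeration led them to conjecture that the RS entropy is exact on the whole satisfiable phase, symmetry being broken only at $\alpha_c$.

For $K=2$ the RS entropy is indeed exact [2]. For $K\ge3$, later non-rigorous calculations placed replica symmetry breaking inside the satisfiable phase [3–5]. This has been confirmed for sufficiently large $K$, first at low positive temperature [6], and recently for the number of solutions by He, Li and Yang [7], who also locate the transition. Their arguments rest on large-$K$ estimates. To our knowledge the conjecture of [1] has remained open for small $K$, and in particular for $K=3$.

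Here we disprove it for all $K\ge3$ by studying the shape of the true entropy curve. The proof needs no numerical input, not even the value of $\alpha_c$.

The mechanism is the following. A random formula contains linearly many small pendant trees, which we call probes. Each acts on the rest of the formula as a soft clause of length $K-1$. If the slope of the entropy is moderate, all but an exponentially small fraction of the solutions satisfy most probes. Since probes are attached at random, this certifies that few variables are nearly frozen, and hence that a new clause costs little entropy. The certificate holds with an exponential margin, so it survives the addition of linearly many clauses. A point of moderate slope is therefore at a positive distance from $\alpha_c$.

Section **II** recalls what is known and states the results. Concavity is proved in Section **III**. Probes are introduced in Section **IV** and used in Section **V** to bound the cost of a clause. Section **VI** gives the behaviour at the threshold, and Section **VII** the consequences for RS theory. Open questions are collected in Section **VIII**.

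# II. THE MODEL, KNOWN RESULTS AND STATEMENTS

There are $2^K\binom NK$ clauses on $K$ distinct variables out of $N$. Let them arrive according to independent Poisson processes of equal rates, with total rate $N$. The formula $\Phi_\alpha$ consists of the arrivals up to time $\alpha$. For any formula $\Gamma$, let $H_\Gamma(\sigma)$ count the clauses violated by the assignment $\sigma$, and put

$$Z_\beta(\Gamma)=\sum_\sigma e^{-\beta H_\Gamma(\sigma)},\qquad 0<\beta\le\infty .$$

Thus $Z_\infty$ is the number of solutions. Brackets $\langle\cdot\rangle$ denote Gibbs averages.

To write the RS prediction, define

$$g_k=-\ln\Big(1-\prod_{i=1}^k\frac1{1+e^{-h_i}}\Big),$$

where the fields $h_i$ are independent with a common law $\mu$ on $\mathbb R$. Let $G_+,G_-$ be independent sums of $D_+,D_-$ independent copies of $g_{K-1}$, where $D_\pm$ are Poisson with mean $K\alpha/2$. Set

$$L=\ln\big(e^{-G_+}+e^{-G_-}\big),\qquad S_{RS}(\mu,\alpha)=\mathbb E L+\alpha(K-1)\,\mathbb E g_K . \tag{1}$$

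We call $\mu$ an *RS solution* at $\alpha$ if $G_+-G_-$ has law $\mu$. In terms of the magnetization $\tanh(h/2)\in(-1,1)$, this condition and (1) are Eqs. (17) and (19) of [1] at zero temperature.

We shall use the following results.

- There is a threshold $\alpha_c\in[1,2^K\ln2]$ such that, with high probability, $\Phi_\alpha$ is satisfiable for $\alpha<\alpha_c$ and unsatisfiable for $\alpha>\alpha_c$. See [8] for $K=2$, [9] for large $K$, and Carenini [10] for all $K\ge3$. Its value is determined in [11].

- For $\beta<\infty$ the limit $f(\alpha,\beta)=\lim N^{-1}\mathbb E\ln Z_\beta(\Phi_\alpha)$ exists [12]. We write
$$s(\alpha)=\inf_{\beta<\infty} f(\alpha,\beta).$$
At finite $\beta$, fixing the number of clauses or allowing repeated variables in a clause does not affect the limit.

- The one-step interpolation bound holds [13,14]. Let each field be a function of its own pair of independent random variables, one *outer* and one *inner*, and suppose its law $\mu$ has a finite mean. Regard $D_\pm$ as outer, and let $\mathbb E'$ average over the inner variables. Then, for $0<m<1$,
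$$s(\alpha)\le\frac1m\,\mathbb E\ln\mathbb E'e^{mL}-\frac{\alpha(K-1)}m\,\mathbb E\ln\mathbb E'e^{-mg_K}. \tag{2}$$
The bound is proved at finite $\beta$, and (2) follows by dominated convergence. For $K$-SAT it is valid for odd $K$ too, because $x^K$ need only be convex for $x\ge0$; see also [9]. Without inner randomness it reads $s(\alpha)\le S_{RS}(\mu,\alpha)$.

- For $K=2$ and $\alpha<1$, there is an RS solution $\mu$ with finite variance such that $N^{-1}\ln Z_\infty\to S_{RS}(\mu,\alpha)$ in probability [2].

We also use the bounded differences inequality. If a function of the arrivals up to a fixed time changes by $O(1)$ when one arrival is added, then it deviates from its mean by a fixed multiple of $N$ only with exponentially small probability. In particular $s(\alpha)\ge0$ for $\alpha<\alpha_c$. For such $\alpha$ and any $\beta_N\to\infty$,

$$N^{-1}\ln Z_{\beta_N}(\Phi_\alpha)\le s(\alpha)+o(1)\quad\text{with high probability.} \tag{3}$$

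Our results are as follows.

**Theorem 1.** *Let $K\ge2$. For every $\beta<\infty$, $f(\cdot,\beta)$ is concave on $[0,\infty)$. For every $\alpha<\alpha_c$, $N^{-1}\ln Z_\infty(\Phi_\alpha)$ converges in probability to $S(\alpha):=s(\alpha)$, and $S$ is concave on $[0,\alpha_c)$.*

By monotonicity and the continuity of $S$, the limit is the same with exactly $\lfloor\alpha N\rfloor$ clauses. Abbe and Montanari [15] proved convergence outside a countable set of $\alpha$, under a hypothesis on the probability of unsatisfiability. Sellke [16] proved subadditivity in $\alpha$, which is weaker than concavity. For Gaussian spin glasses, the analogous concavity in the variance of the couplings is known [17].

**Theorem 2.** *Let $K\ge3$. There are $c_K,\delta_K>0$ such that, for $0<\delta<\delta_K$, the left derivative of $S$ obeys*

$$\frac{S(\alpha_c-\delta)-S(\alpha_c-)}{\delta}\ \ge\ -S'_-(\alpha_c-\delta)\ \ge\ c_K\frac{\ln(1/\delta)}{\ln\ln(1/\delta)} . \tag{4}$$

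In particular, for $K\ge3$, no power series in $\alpha$ with radius of convergence larger than $\alpha_c$ represents the entropy up to the threshold.

**Theorem 3.** *Let $K\ge3$. There is $\alpha_0<\alpha_c$ such that, for every $\alpha\in(\alpha_0,\alpha_c)$ and every RS solution $\mu$ at $\alpha$,*

$$S(\alpha)<S_{RS}(\mu,\alpha)<\infty .$$

# III. CONCAVITY IN THE NUMBER OF CLAUSES

We cut each variable into two halves and interpolate on the way the halves are glued together. The interpolation between matchings is that of [12], in the form given by Salez [18].

Fix $\beta<\infty$ and densities $\alpha_1,\alpha_2$. Take two disjoint sets $A_1,A_2$ of $2N$ spins each. Place on $A_i$ a Poisson number of clauses, with mean $\alpha_iN$ and independent uniform literals. A *link* between spins $i$ and $j$ multiplies the Boltzmann weight by $e^{-b}$ when $\sigma_i=\sigma_j$. Let $W(x,y,z)$ be the mean of $\ln Z$ when the links form a uniform partial matching with $x$ pairs inside $A_1$, $y$ pairs inside $A_2$ and $z$ pairs across.

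For $b=\infty$, a linked pair is a single Boolean variable. Since the signs of the literals are uniform, the matchings of type $(N,N,0)$ produce two independent formulas on $N$ variables, with densities $\alpha_1$ and $\alpha_2$. Those of type $(0,0,2N)$ produce one formula on $2N$ variables, with density $(\alpha_1+\alpha_2)/2$.

Making one link of a matching hard lowers $\ln Z$ by at most $\ln(1+e^{-b+\beta D})$, where $D$ is the number of clauses containing one chosen endpoint. This is seen by flipping that endpoint. The mean of this bound tends to zero as $b\to\infty$, uniformly in $N$. It therefore suffices to show that, for fixed $b<\infty$,

$$W(0,0,2N)\ge W(N,N,0)-o(N). \tag{5}$$

A new link changes $\ln Z$ by

$$J_{ij}=-\sum_{k\ge1}\frac{(1-e^{-b})^k}{k}\Big\langle\prod_{r=1}^k\mathbf 1[\sigma^r_i=\sigma^r_j]\Big\rangle\in[-b,0],$$

where the $\sigma^r$ are independent replicas. Each product is the indicator of an equivalence relation, so the matrix $J$ is negative semidefinite. Apply it to the difference of the uniform distributions on the unmatched spins of $A_1$ and of $A_2$. If each set has at least $n_*\ge2$ unmatched spins, removing the diagonal terms gives

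$$W(x,y,z+1)\ge\tfrac12W(x+1,y,z)+\tfrac12W(x,y+1,z)-b/n_* . \tag{6}$$

Start from $(0,0,2N-\lceil N^{2/3}\rceil)$. At each step lower $z$ by one, and raise $x$ or $y$ according to a fair coin. Stop when $z=0$ or $|x-y|>N^{2/3}/2$. By Kolmogorov's inequality, the second event has probability $O(N^{-1/3})$.

Until the walk stops, (6) applies with $n_*\ge N^{2/3}/2$, so the accumulated error is $O(N^{1/3})$. Moreover $W=O(N)$, and $W$ changes by at most $b$ per link. The walk starts within $O(N^{2/3})$ links of $(0,0,2N)$ and, with probability $1-o(1)$, ends as close to $(N,N,0)$. This proves (5).

Thus $f(\cdot,\beta)$ is midpoint concave. Being Lipschitz, it is concave, and so is the infimum $s$.

# IV. PROBES IN A RANDOM FORMULA

From now on $K\ge3$, unless stated otherwise. A *short clause* has $K-1$ literals on distinct variables. If $Z_\beta(\Gamma)>0$, define the costs of a literal $l$ and of a clause $\mathsf c$ by

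$$Y(l)=-\ln\langle\mathbf 1[l\text{ is true}]\rangle,\qquad X(\mathsf c)=\ln\frac{Z_\beta(\Gamma)}{Z_\beta(\Gamma\wedge \mathsf c)}\le\min_{l\in \mathsf c}Y(l). \tag{7}$$

The following constants depend only on $K$:

$$\lambda=K2^K,\qquad w_i=\mathbb P(\mathrm{Poisson}(\lambda)\ge i),\qquad \Lambda=4\lambda\sum_{i\ge1}w_i2^{4(i+1)},\qquad \theta=(2\Lambda)^{-1/2},$$

$$B=8K(2\Lambda)^{1/4},\qquad \varepsilon=\tfrac18(\theta/2)^{K-1},\qquad \kappa=2^{-K-1},\qquad \varepsilon_1=\frac{\kappa\varepsilon}{12K}.$$

Choose an integer $k$ with $(1-(\varepsilon_1/2)^K)^k\le\varepsilon_1$, and set $C=2^{K+2}k$. Let $d_0$ be sufficiently large in terms of $K$.

Fix an integer $d\ge d_0$ and a time $a\in(0,2^K)$. Let $U$ be the set of the first $\lfloor N/2\rfloor$ variables. A *probe* is a set of $d+1$ clauses, all arriving before time $a$, of the form

$$y\vee l_1\vee\dots\vee l_{K-1},\qquad\quad \bar y\vee u_{i,1}\vee\dots\vee u_{i,K-1}\quad(i=1,\dots,d).$$

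The first clause is the *head*. Its *legs* $l_j$ are literals on variables outside $U$. The *internal variables* $y,u_{i,j}$ are $n_0=1+d(K-1)\le Kd$ distinct elements of $U$, and they must occur in no other clause of $\Phi_{2^K}$.

A probe is a connected component of the clauses joined through variables of $U$. Hence one new arrival destroys at most $K$ probes and creates at most one. The number $n$ of probes is therefore concentrated. Direct counting gives $\mathbb En=(\eta+o(1))N$, where

$$\eta=\frac12\,\frac{aK}{2^K}\Big(\frac{aK}{2^{2K-1}}\Big)^d\,\frac{e^{-\lambda n_0}}{d!} . \tag{8}$$

Whatever the values of its legs, the weight of a probe summed over its internal variables lies in $[1,2^{n_0}]$. This holds with or without the head.

Put $\Delta=\kappa\varepsilon\eta d/4$. In this section and the next, we fix $\alpha\in(0,\alpha_c)$ and assume

$$a\le\alpha-2C\eta,\qquad s(\alpha-2C\eta)\le s(\alpha)+\Delta . \tag{9}$$

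The second condition says that the mean slope of $s$ just before $\alpha$ is at most a small multiple of $d$ in absolute value. The size $N$ is taken large in terms of all fixed parameters. Let $v(\sigma)$ be the number of probes whose legs are all false.

**Lemma 1.** *Assume (9). There are $\beta_0<\infty$ and $c>0$ such that, with probability at least $1-e^{-cN}$, for all $u\in[\alpha-C\eta,2^K]$ and $\beta\in[\beta_0,\infty]$,*

$$\sum_{\sigma:\ v(\sigma)>\varepsilon\eta N}e^{-\beta H_{\Phi_u}(\sigma)}\le e^{N(s(\alpha)-\Delta)} .$$

*Proof.* Write $\alpha'=\alpha-2C\eta$ and $\alpha''=\alpha-C\eta$. Choose $\beta_0\ge Kd$ with $f(\alpha',\beta_0)<s(\alpha')+\Delta/2$. By monotonicity we may take $u=\alpha''$ and $\beta=\beta_0$. A superscript $-$ will indicate that all heads have been removed.

**(I)** We first compare one head with $k$ ordinary clauses. Replacements of this kind go back to Friedgut [19]; see also [10,15].

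Let $\Gamma$ be a formula in which the internal variables of a given probe occur only in its $d$ clauses other than the head. Let $y_*$ be the largest number in $[0,Kd]$ such that at least a fraction $\varepsilon_1$ of the literals outside $U$ have $Y\ge y_*$. Adding the head costs at most $\min(Y(l_1),Kd)$. With uniform legs, its mean cost is thus at most $y_*+\varepsilon_1Kd$.

Add instead $k$ uniform $K$-clauses outside $U$. With probability at least $1-\varepsilon_1$, one of them has $Y\ge y_*$ for all its literals. That clause alone multiplies $Z$ by at most $Ke^{-y_*}+e^{-\beta}\le(K+1)e^{-y_*}$. The mean total cost is therefore at least $y_*-\varepsilon_1Kd-\ln(K+1)$.

For $d\ge d_0$, the head consequently costs on average at most $3\varepsilon_1Kd$ more than the $k$ clauses.

**(II)** Let $\Psi$ consist of the clauses outside $U$ arriving in $(\alpha',\alpha'']$. Its size is Poisson with mean $(4k+o(1))\eta N$, so $|\Psi|\ge kn$ with high probability.

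Whether a set of clauses is a probe depends only on the arrival times and on the literals in $U$. Condition on these data, on $\Phi^-_{\alpha'}$ and on $|\Psi|$. The legs and the clauses of $\Psi$ are then independent and uniform outside $U$.

Starting from $\Phi^-_{\alpha''}$, discard all arrivals after $\alpha'$ except $kn$ clauses of $\Psi$. Replace these, $k$ at a time, by the heads. The result has the conditional law of $\Phi_{\alpha'}$. By (I), and since $3\varepsilon_1Kd\eta=\Delta$,

$$\mathbb E\ln Z_\beta(\Phi^-_{\alpha''})\le\mathbb E\ln Z_\beta(\Phi_{\alpha'})+\Delta N+o(N).$$

One arrival changes $\ln Z_\beta(\Phi^-_{\alpha''})$ by at most $(K+2)\beta$. Concentration and (9) show that, outside an event of exponentially small probability,

$$Z_\beta(\Phi^-_{\alpha''})\le e^{N(s(\alpha)+3\Delta)} . \tag{10}$$

**(III)** Fix all variables that are not internal, and restore the heads. For a probe whose legs are all false, the sum over its internal variables is multiplied by

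$$\frac{(2^{K-1}-1+e^{-\beta})^d+e^{-\beta}2^{(K-1)d}}{(2^{K-1}-1+e^{-\beta})^d+2^{(K-1)d}}\le(1-2^{-K})^d+e^{-\beta}\le e^{-\kappa d}.$$

When $v>\varepsilon\eta N$, the product of these factors is at most $e^{-4\Delta N}$. Together with (10), this proves the lemma. ∎

# V. THE COST OF AN ADDITIONAL CLAUSE

Let $F_t(\Gamma)$ be the fraction of literals with $Y>t$. Let $Q_t(\Gamma)$ be the probability that two uniform literals on distinct variables both have $Y>t$. Then $Q_t\le F_t^2$. By (7), a uniform clause of length at least two costs more than $t$ with probability at most $Q_t$. This applies to short clauses because $K\ge3$.

**Lemma 2.** *Assume (9). Let $\Gamma$ consist of $\Phi_u$ and $\ell\le\ln^3N$ independent uniform short clauses. Uniformly in $\ell$, $u\in[\alpha-C\eta/2,\alpha+1]$, $\beta\in[\beta_0,\infty]$ and $t>0$,*

$$\mathbb P\big(Z_\beta(\Gamma)\ge e^{N(s(\alpha)-3\Delta/4)},\ F_t(\Gamma)\ge\theta\big)\le(8Kd/t)^4+4N^{-2}.$$

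*Proof.* Write $z=e^{N(s(\alpha)-3\Delta/4)}$. For $1\le j\le\lceil2\log_2N\rceil$, let $P_j$ be the probability in the statement at $t=2Kdj$.

Consider the model with $N^+=N+jn_0$ variables and $\ell$ short clauses. Choose its density $u+o(1)$ so that each individual $K$-clause has the same intensity as in $\Gamma$. In this larger model, let

$$M_j=\mathbb E\big[\mathbf 1[Z_\beta\ge z]\,\langle v(v-1)\cdots(v-j+1)\rangle\big].$$

Short clauses only decrease weights, so Lemma 1 gives, for some $c'>0$,

$$M_j\le(\varepsilon\eta N^+)^j+(N^+)^je^{-c'N}\le(2\varepsilon\eta N)^j . \tag{11}$$

For a lower bound, sum over ordered $j$-tuples of possible probes that have no variable in common. The probabilities that these tuples are present add up to $((1+o(1))\eta N)^j\ge(\eta N/2)^j$.

The presence of a tuple depends only on clauses meeting its internal variables. With probability at least $1/2$, the short clauses avoid those variables. Given these two events, the formula on the other $N$ variables has the law of $\Gamma$.

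This law is invariant under permutations and negations of the variables. Hence, with probability at least $(\theta/2)^{j(K-1)}P_j$, we have $Z_\beta(\Gamma)\ge z$ and all $j(K-1)$ legs have cost above $2Kdj$ in $\Gamma$.

Attaching the probes multiplies each weight by a factor in $[1,2^{jKd}]$. The partition function thus remains at least $z$. The Gibbs probability that some leg is true is at most $jKe^{-2Kdj}2^{jKd}\le1/2$. It follows that

$$M_j\ge\tfrac14(\eta N/2)^j(\theta/2)^{j(K-1)}P_j .$$

Comparison with (11) gives $P_j\le4\cdot2^{-j}$. Since $F_t$ decreases with $t$, the probability in the statement is at most $8\cdot2^{-t/(2Kd)}+4N^{-2}$ for every $t$. Finally, $8\cdot2^{-x}\le(4/x)^4$ for $x>0$. ∎

Lemma 2 only bounds the fraction of costly literals by a small constant. A cavity recursion now turns this into a tail bound. As in the deletion arguments of [20,21], we separate the clauses at a variable according to their sign.

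**Lemma 3.** *Assume (9), and put $\zeta=s(\alpha)-\Delta/2$. Uniformly in $u\in[\alpha,\alpha+1]$, $\beta\in[\beta_0,\infty]$ and $0<t\le\sqrt N$,*

$$\mathbb E\big[Q_t(\Phi_u)\,\mathbf 1[Z_\beta(\Phi_u)\ge e^{N\zeta}]\big]\le(Bd/t)^4+N^{-3/2}. \tag{12}$$

*Proof.* Let $0\le r\le\lceil\log_2N\rceil$. A random formula of *class $r$* has $N-2r$ variables, the same intensity per $K$-clause as $\Phi_u$, and a prescribed number $\ell\le r\lceil\ln N\rceil$ of uniform short clauses. Put

$$z_r=e^{N\zeta-r(\sqrt N+2)},\qquad p_r(t)=\max_\ell\mathbb E\big[Q_t\,\mathbf 1[Z\ge z_r]\big].$$

All these formulas have density $u+o(1)$, and $\ln z_r=N\zeta-o(N)$. Lemma 2 therefore applies to them on the events $Z\ge z_r$. We prove by downward induction on $r$ that

$$p_r(t)\le(Bd/t)^4+N^{-3/2}\qquad(0<t\le2^{-r}\sqrt N). \tag{13}$$

This is trivial for $t\le Bd$, which covers the largest $r$. We may thus assume $t>Bd\ge4$.

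**(I)** Let $\Gamma$ be of class $r$. By symmetry, $\mathbb E[Q_t\mathbf 1[Z\ge z_r]]$ is the probability that $Z(\Gamma)\ge z_r$ and that two given positive literals $x,x'$ both cost more than $t$.

Let $\Gamma_0$ be obtained by deleting these two variables and all their clauses, so that $Z(\Gamma)\le4Z(\Gamma_0)$. On the event considered, $Z(\Gamma_0)\ge z_r/4$. Also, each of the two restrictions $(x,x')=(1,0)$ and $(0,1)$ has partition function at most $4e^{-t}Z(\Gamma_0)$.

Call a clause *exceptional* if it is a $K$-clause containing both variables, or a short clause containing at least one. Their mean number is at most $\pi=O(N^{-1}\ln^2N)$, and there are two or more with probability at most $\pi^2$. Conditionally on the exceptional clauses, $\Gamma_0$ is of class $r+1$ and has at most $r\lceil\ln N\rceil$ short clauses.

Apart from exceptional clauses, the restriction $(1,0)$ adds to $\Gamma_0$ a list $A$ of uniform short clauses, coming from the occurrences of $\bar x$ and $x'$. The restriction $(0,1)$ adds a list coming from the occurrences of $x$ and $\bar x'$. These lists are identically distributed, and independent of each other, of $\Gamma_0$ and of the exceptional clauses. Their lengths are Poisson with mean at most $\lambda$. Define

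$$R=\mathbf 1[Z(\Gamma_0)\ge z_r/4]\;\mathbb P\big(Z(\Gamma_0\wedge A)\le4e^{-t}Z(\Gamma_0)\ \big|\ \Gamma_0\big).$$

Every exceptional clause is satisfied by at least one of the two restrictions. Separating the cases of zero, one and several exceptional clauses, we find

$$p_r(t)\le\max\mathbb ER^2+\pi\max\mathbb ER+\pi^2\le2\max\mathbb ER^2+2\pi^2 . \tag{14}$$

The maxima are over the number of short clauses in $\Gamma_0$.

**(II)** Let $\Gamma_i$ be $\Gamma_0$ with $i$ further uniform short clauses, and put $t_i=2^{-i-1}t$. If the list $A$ costs at least $t-\ln4>t/2$ in total, there is a first index $i$ whose clause costs more than $t_i$. At that moment $Z(\Gamma_{i-1})\ge e^{-t/2}z_r/4\ge z_{r+1}$. Since $\mathbb P(|A|>\ln N)\le N^{-2}$,

$$R\le N^{-2}+\sum_{i\le\ln N}w_i\,\mathbb E\big[Q_{t_i}(\Gamma_{i-1})\mathbf 1[Z(\Gamma_{i-1})\ge z_{r+1}]\ \big|\ \Gamma_0\big].$$

The formulas $\Gamma_{i-1}$ appearing here are of class $r+1$. Square this inequality, using Cauchy–Schwarz with $\sum w_i=\lambda$ and then Jensen's inequality. Next use $Q^2\le\theta^2Q+\mathbf 1[F\ge\theta]$ and Lemma 2. With (14), this gives

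$$p_r(t)\le4\lambda\sum_{i\ge1}w_i\Big[\theta^2p_{r+1}(t_i)+(8Kd/t_i)^4\Big]+O(N^{-2}\ln^4N).$$

Insert the induction hypothesis. As $\Lambda\theta^2=1/2$ and $\Lambda(8K)^4=B^4/2$, we obtain (13). The case $r=0$ is (12). ∎

# VI. THE ENTROPY UP TO THE THRESHOLD

*Proof of Theorem 1.* Only convergence remains to be shown, and it is trivial at $\alpha=0$. For $K=2$, the limit $S_{RS}(\mu,\alpha)$ found in [2] is at most $s(\alpha)$ by (3) and at least $s(\alpha)$ by (2).

Let $K\ge3$ and $0<\alpha<\alpha_c$. By concavity, $s'_-(\alpha)$ is finite and $s(\alpha-2C\eta)-s(\alpha)\le2C\eta|s'_-(\alpha)|$. Hence (9) holds if $d$ is large and $a$ is small.

Set $\phi(\beta)=\mathbb E\max(N^{-1}\ln Z_\beta(\Phi_\alpha),\zeta)$. After a clause of cost $X$ has been added, its Gibbs probability of being violated is at most $e^{X-\beta}$. The Mecke formula for Poisson processes [22] therefore gives, for almost every $\beta$,

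$$-\phi'(\beta)\le\alpha\,\mathbb E\big[\min(1,e^{X-\beta})\,\mathbf 1[Z_\beta\ge e^{N\zeta}]\big],$$

where $X$ is the cost of a fresh uniform clause. Apply (12) with $t=\min(\beta/2,\sqrt N)$ and integrate. For fixed $\beta_1\ge\beta_0$,

$$\phi(\beta_1)-\phi(N)\le O(\beta_1^{-3})+O(N^{-1/2}).$$

Now $\phi(\beta_1)\ge s(\alpha)-o(1)$, and $\beta_1$ is arbitrary. Thus $\liminf\phi(N)\ge s(\alpha)$.

The bounded random variable $\max(N^{-1}\ln Z_{\beta=N},\zeta)$ is at most $s(\alpha)+o(1)$ with high probability, by (3). It must therefore converge to $s(\alpha)$ in probability. Since $\zeta<s(\alpha)$, so does $N^{-1}\ln Z_{\beta=N}$. Finally, $Z_\infty\le Z_{\beta=N}\le Z_\infty+1$, and $Z_\infty\ge1$ with high probability. ∎

*Proof of Theorem 2.* We first show that (9) implies

$$\alpha_c\ge\alpha+c_1\eta,\qquad c_1=\frac{\kappa\varepsilon}{32B}. \tag{15}$$

Let $\psi(u)=\mathbb E\max(N^{-1}\ln Z_\infty(\Phi_u),\zeta)$. Clauses arrive at rate $N$. A new clause lowers $\max(\ln Z_\infty,N\zeta)$ only if $Z_\infty\ge e^{N\zeta}$, and then by at most $\min(X,N(\ln2-\zeta))$.

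Use (12), bounding the tail beyond $\sqrt N$ by its value at $\sqrt N$. For $u\in[\alpha,\alpha+1]$,

$$-\psi'(u)\le\int_0^\infty\min\big(1,(Bd/t)^4\big)\,dt+O(N^{-1/2})\le2Bd .$$

By Theorem 1, $\psi(\alpha)\to s(\alpha)$. As $2Bdc_1\eta=\Delta/4$, we get

$$\liminf\psi(\alpha+c_1\eta)\ge s(\alpha)-\Delta/4>\zeta .$$

Above the threshold, however, $\psi\to\zeta$. This proves (15).

Now let $\alpha=\alpha_c-\delta$ and $a=1/2$. Take the largest $d$ for which $c_1\eta>\delta$. By (8), $\ln(1/\eta)=d\ln d+O(d)$, so $d\sim\ln(1/\delta)/\ln\ln(1/\delta)$ as $\delta\to0$.

For small $\delta$, we have $d\ge d_0$ and the first condition in (9) holds, whereas (15) is false. The second condition in (9) must therefore fail. By concavity,

$$-S'_-(\alpha)\ge\frac{S(\alpha-2C\eta)-S(\alpha)}{2C\eta}>\frac{\kappa\varepsilon}{8C}\,d .$$

This is the second inequality in (4). The first is concavity again. ∎

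# VII. FAILURE OF THE REPLICA SYMMETRIC SOLUTIONS FOR ALL $K\ge3$

An RS solution could reproduce the diverging slope only if its fields diverged too. We prove Theorem 3 by showing that solutions with large fields are strictly improved by one step of symmetry breaking.

Let $\mu$ be an RS solution at $\alpha\in[1/2,\alpha_c)$. It is symmetric. Write $\hat g_k=\max(0,\min_{i\le k}h_i)$ and $T^2=\mathbb E\hat g_K^2$. From the definition of $g_k$,

$$\hat g_k-\ln k\le g_k\le\hat g_k+\ln2 . \tag{16}$$

In this section the implied constants depend only on $K$.

**(I) Moments.** Let $\tau(t)=\mathbb P(|h|+1>t)$, and choose $t_0$ with $\tau(t_0)\le\theta^2$. By (16), $\mathbb P(g_{K-1}>t)\le\tau(t)^2$. For $t\ge2$, the RS equation yields, with $t_i=2^{-i-1}t$,

$$\tau(t)\le\sum_iw_i\,\tau(t_i)^2\le\sum_iw_i\big[\theta^2\tau(t_i)+(t_0/t_i)^4\big].$$

Multiply by $t^4$ and take the supremum over a bounded interval $(0,t_{\max}]$. Letting $t_{\max}\to\infty$, we find

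$$\sup_t\,t^4\tau(t)\le\max(16,\,2\Lambda t_0^4). \tag{17}$$

Thus $\mu$ has finite variance, and $T$ and $S_{RS}(\mu,\alpha)$ are finite.

**(II) A criterion for strict inequality.** For any splitting of the fields into outer and inner randomness, the right side of (2) equals $S_{RS}(\mu,\alpha)+m\mathcal D/2+o(m)$ as $m\downarrow0$, where

$$\mathcal D=\mathbb E\,\mathrm{Var}'L-\alpha(K-1)\,\mathbb E\,\mathrm{Var}'g_K .$$

To justify the expansion, let $V$ be either of the nonnegative variables $\ln2-L$ and $g_K$. The second derivative of $\ln\mathbb E'e^{-mV}$ lies between $0$ and $\mathbb E'[V^2e^{-mV}]/\mathbb E'e^{-mV}\le\mathbb E'V^2$. Dominated convergence applies. Therefore $\mathcal D<0$ implies $S(\alpha)<S_{RS}(\mu,\alpha)$.

**(III) Large fields.** We use random thinning, a device also applied to surveys in [11]. Suppose $T>0$, and fix $r\in[1/2,1)$.

The outer randomness declares a field *active* with probability $\mu(h>0)/r\le1$, and gives an active field a value drawn from $\mu(\cdot\mid h>0)$. The inner randomness retains this value with probability $r$. In all other cases the field is drawn from $\mu(\cdot\mid h\le0)$. Its overall law is $\mu$.

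Given the outer variables, $\hat g_K$ is a fixed number times a Bernoulli variable of mean $r^K$. Hence

$$\mathbb E\,\mathrm{Var}'\hat g_K=(1-r^K)T^2. \tag{18}$$

Define $\hat G_\pm$ by using $\hat g_{K-1}$ in place of $g_{K-1}$, and put $M=\min(\hat G_+,\hat G_-)$. By (16), $L+M$ and $g_K-\hat g_K$ have second moments $O(1)$.

The nonzero terms of $\hat G_\pm$, marked by their sign, form a Poisson process with some intensity $\nu$. In two copies that share the outer variables, these processes are independent thinnings of a common Poisson process, with retention probability $q=r^{K-1}$.

Let $V_n\ge0$ be the variance of the $n$th Wiener–Itô component of $M$, and let $\nabla_xM$ be the increment of $M$ when a point $x$ is added. The chaos expansion and Mehler's formula [22] give

$$\mathbb E\,\mathrm{Var}'M=\sum_{n\ge1}(1-q^n)V_n,$$

$$V_1=\int(\mathbb E\nabla_xM)^2\,d\nu,\qquad \mathcal E:=\sum_{n\ge1}nV_n=\int\mathbb E(\nabla_xM)^2\,d\nu .$$

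Adding a term $g$ to $\hat G_-$ increases $M$ by $\min\big(g,\max(0,\hat G_+-\hat G_-)\big)$. This has two consequences.

First, $\hat G_+-\hat G_-$ differs by $O(1)$ in mean square from $G_+-G_-$, which has law $\mu$. Therefore $\mathcal E=K\alpha\,(T+O(1))^2$.

Second, the increment vanishes unless $\hat G_+>\hat G_-$. By symmetry, and because both sums may be empty, this event has probability at most $\rho=(1-e^{-\lambda})/2<1/2$. Cauchy–Schwarz gives $V_1\le\rho\,\mathcal E$.

The ratio $(1-q^n)/n$ decreases with $n$. Writing $q=1-\xi$, we obtain

$$\mathbb E\,\mathrm{Var}'M\le\Big[\rho(1-q)+(1-\rho)\frac{1-q^2}2\Big]\mathcal E=K\alpha\Big[\xi-\frac{1-\rho}2\,\xi^2\Big](T+O(1))^2 .$$

On the other hand, (18) gives

$$\alpha(K-1)\,\mathbb E\,\mathrm{Var}'\hat g_K=K\alpha\Big[\xi-\frac{\xi^2}{2(K-1)}+O(\xi^3)\Big]T^2 .$$

For $K\ge3$ we have $1-\rho>1/2\ge1/(K-1)$. Fix $\xi>0$, depending only on $K$, so small that $r\ge1/2$ and the first bracket is strictly below the second. Since $(\mathbb E\,\mathrm{Var}'\,\cdot\,)^{1/2}$ is a seminorm, returning to $L$ and $g_K$ yields

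$$\mathcal D\le-c_2T^2+O(T+1),\qquad c_2=c_2(K)>0 .$$

By (II), there is $T_0=T_0(K)$ such that $S(\alpha)<S_{RS}(\mu,\alpha)$ whenever $T>T_0$.

**(IV) Bounded fields.** Suppose $T\le T_0$. Then $\mu(h>t)^K\le T_0^2/t^2$, so $t_0$ in (17) can be chosen in terms of $K$ alone. Consequently $K\,\mathbb Eg_{K-1}\le L_K$ for some constant $L_K$.

Keep $\mu$ fixed and lower the density to $\alpha'<\alpha$. The second term of (1) decreases, and removing a term $g$ from $G_\pm$ increases $L$ by at most $g$. Hence, by (2),

$$S(\alpha')\le S_{RS}(\mu,\alpha')\le S_{RS}(\mu,\alpha)+L_K(\alpha-\alpha').$$

If $S(\alpha)=S_{RS}(\mu,\alpha)$, it follows that $-S'_-(\alpha)\le L_K$. Theorem 2 excludes this on an interval $(\alpha_0,\alpha_c)$ that depends only on $K$. Since $S(\alpha)\le S_{RS}(\mu,\alpha)$ always holds, Theorem 3 is proved. ∎

# VIII. CONCLUSION AND PERSPECTIVES

The entropy of random $K$-SAT is concave, as expected in [1]. Together with [2], Theorem 3 shows that the RS entropy is exact on the whole satisfiable phase if and only if $K=2$. For $K\ge3$ the true curve has a vertical tangent at $\alpha_c$. Neither additional terms of the expansion in $\alpha$ nor a different solution of the saddle-point equation with finite fields can make RS theory exact up to that point.

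Two quantitative questions remain. The interval in Theorem 3 is very short, and our argument does not locate the condensation point, predicted near $3.86$ for $K=3$ [5]. The rate in (4) is also unlikely to be optimal, since the one-step calculation of [5] points to $S(\alpha_c-\delta)-S(\alpha_c-)$ of order $\sqrt\delta$. Our logarithm comes from the rarity (8) of strong probes. Reaching a power law may require using the combined effect of many weak ones.
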